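# Neural Automata with Constant Energy, Constant Time Overhead, and Nearly Optimal Size

Claude

*Autonomous unpublished manuscript*

**Keywords:** Neural network, finite automaton, energy complexity, time overhead, unit weights

## Abstract

Šíma (2014) simulated any deterministic finite automaton with $m$ states by $s=\Theta(\sqrt m)$ threshold neurons, using energy $O(e)$ and $O(s/e)$ steps per input bit, for $\log s\le e\le s$. We reduce the time overhead to two steps, which is the minimum possible, and remove the lower limit on the energy. Constant energy suffices with $\sqrt m\,2^{O(\sqrt{\log m})}$ neurons, and energy $O(\sqrt{\log m})$ suffices with $O(\sqrt{m\log m})$ neurons. Both networks have weights in $\{-1,0,1\}$, and the second has optimal size for such weights. With integer weights, size $O(\sqrt m)$ is reached at energy $m^\varepsilon$ for every fixed $\varepsilon>0$. We also prove that the tradeoff is tight for $e\le\sqrt{\log m}$ in the following sense: the least $K\ge 2$ for which $K\sqrt{m\log m}$ neurons and $Km$ reachable configurations suffice is $2^{\Theta(\sqrt{\log m}/e)}$.

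## 1 Introduction

Spikes are metabolically expensive, and only a small fraction of cortical neurons can be active at once (Lennie, 2003). This led Uchizawa et al. (2006) to measure the energy of a threshold circuit by the number of gates that fire. Sparse activity in feedforward networks has since been studied in connection with size and depth (Uchizawa & Takimoto, 2008; Uchizawa & Abe, 2021) and with storage capacity (Baldi & Vershynin, 2021).

For recurrent networks, the basic task is to simulate an automaton with $m$ states. Minsky's (1967) construction uses constant energy and constant time per input bit, but $\Theta(m)$ neurons. Following Alon et al. (1991), the size was reduced to $O(\sqrt m)$ by Indyk (1995) and by Horne and Hush (1996). The latter authors also obtained size $O(\sqrt{m\log m})$ with weights $\pm1$, and matched both bounds for states encoded in $\lceil\log m\rceil$ neurons.

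The closest earlier result is due to Šíma (2014). He combined size $s=\Theta(\sqrt m)$ with energy $O(e)$ and time overhead $O(s/e)$, for $\log s\le e\le s$. At every point of this tradeoff, the resulting bound on the number of spikes per input bit is $O(\sqrt m)$.

We show that low energy requires no slowdown. Our networks take two steps per input bit at every energy level. Three cases of the main theorem are as follows.

| Energy | Size | Weights | Overhead | Overhead in Šíma (2014) |
|---|---|---|---|---|
| $O(1)$ | $\sqrt m\,2^{O(\sqrt{\log m})}$ | $-1,0,1$ | 2 | not covered |
| $O(\sqrt{\log m})$ | $O(\sqrt{m\log m})$ | $-1,0,1$ | 2 | not covered |
| $O(m^\varepsilon)$, fixed $0<\varepsilon\le\frac12$ | $O(\sqrt m)$ | integer | 2 | $O(m^{1/2-\varepsilon})$ |

Thus $m^{1/2+o(1)}$ neurons can process each input bit with a constant number of spikes. In the first two rows the size exceeds $\sqrt m$, and we prove that some excess is unavoidable at constant overhead. We also obtain a matching lower bound when size and the number of reachable configurations are measured together. That bound allows arbitrary weights and an encoding of states tailored to the automaton.

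Section 2 fixes the model. Section 3 states the main theorem and outlines its proof. The transition table is decomposed in section 4, and the network is built in section 5. Section 6 contains the lower bounds, and section 7 lists the remaining gaps.

## 2 Neural Acceptors and Their Resources

A *network* $N$ of *size* $s$ has $s$ binary neurons, integer weights $w(i,j)$, integer thresholds $\theta(j)$, and a fixed initial state. When neuron $j$ is updated, its new state is
$$y_j^{(t+1)}=1\quad\text{iff}\quad \sum_i w(i,j)\,y_i^{(t)}\ge\theta(j).$$
The set of neurons updated at each step is prescribed independently of the input. Our constructions are *fully parallel*: every non-input neuron is updated at every step. Our lower bounds allow any prescribed schedule.

We use the input/output protocol of Šíma (2014). With *time overhead* $\tau$, the $i$th bit of a binary word $x$ is placed in the neuron $\mathrm{in}$ at time $\tau(i-1)$ and stays there until the next bit arrives. The network *simulates* a deterministic automaton $A$ if, for every $x$, the neuron $\mathrm{out}$ is active at time $\tau|x|$ exactly when $A$ accepts $x$. The *energy* of $N$ is the largest number of simultaneously active neurons in any computation.

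Overhead 1 is impossible even for parity. The words $00,01$ would force $w(\mathrm{in},\mathrm{out})>0$, while $10,11$ would force $w(\mathrm{in},\mathrm{out})<0$.

The *configuration* reached by $x$ is the vector of states of all non-input neurons at time $\tau|x|$. A network simulating an $m$-state automaton has *redundancy at most $K$* if it reaches at most $Km$ configurations.

Logarithms are binary, and $m$ is assumed to be sufficiently large. The transition function $\delta$ of $A$ is extended to words in the usual way.

## 3 Low-Energy Neural Automata with Time Overhead Two

**Theorem 1.** *For every integer $e$ with $1\le e\le m$ there is $K=2^{O(1+\sqrt{\log m}/e)}$ such that every deterministic automaton with $m$ states is simulated by a fully parallel network with time overhead $2$, energy $O(e)$, redundancy at most $K$, and size*
$$s=O\left(K\sqrt{\frac{m\log m}{\log(2+e/\log m)}}\right).\tag{1}$$
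*If $e\le\log m$, all weights are $0$ or $1$, except for weights $-1$ on some connections leaving the input neuron. All implied constants are absolute.*

**Proof:** We give the plan here and the details in sections 4 and 5. Name the states of $A$ by strings of $\lambda=\lceil\log m\rceil$ bits. A transition then amounts to reading $\lambda$ bits from a table.

The main step is an exact memory from which $O(a)$ spikes retrieve $a^2d$ bits in constant time, at the price of a factor $2^d$ in size. An address activates $a$ row neurons. Jointly they single out one of $2^{ad}$ candidates in each of $a$ groups of column neurons. With $d\approx\sqrt\lambda/a$, a whole name is retrieved in $d$ such rounds.

This still takes $O(d)$ steps. We hide the delay by tabulating transitions on blocks of $k=O(d)$ input bits, which costs another factor $2^{O(d)}$. The stored state lags behind the input, and a separate one-bit table supplies each answer on time. For $e>\lambda$, we replace the memory by a variant of Lupanov's (1973) construction.

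## 4 The Transition Table Decomposition

Our memory is based on the associative net of Willshaw et al. (1969), which is closely related to the Bloom (1970) filter. We address it by pairwise independent hashing (Carter & Wegman, 1979).

Such a memory makes errors. We pass the affected addresses to smaller memories, in the spirit of the filter cascades of Chazelle et al. (2004). Since an erroneous retrieval could exceed the energy bound, the network will identify the correct memory before consulting any of them.

Let $a,d\ge1$ be integers and put $\beta=ad$. Consider a table $F:\{0,1\}^n\to\{0,1\}^{a\beta}$, and cut its values into $\beta$-bit pieces $F_1,\dots,F_a$. A *memory of width $p>\beta$* for a set $X\subseteq\{0,1\}^n$ consists of affine maps over $GF(2)$,
$$C_g:\{0,1\}^n\to\{0,1\}^p,\qquad R_r:\{0,1\}^n\to\{0,1\}^{p+d+3}\qquad(1\le g,r\le a).$$
The *column* of $x$ in group $g$ is
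$$c_g(x)=C_g(x)\oplus\big(0^{p-\beta}F_g(x)\big).\tag{2}$$
A string $c\in\{0,1\}^p$ *responds* to $x\in X$ in group $g$ if both of the following hold:

- **(R1)** The strings $c$ and $C_g(x)$ agree in their first $p-\beta$ bits.
- **(R2)** For every $r$, the value $R_r(x)$ belongs to $\{R_r(x'):x'\in X,\ c_g(x')=c\}$.

The column $c_g(x)$ always responds. The memory *recalls* $x$ if, in every group, no other string responds.

**Lemma 1.** *If $p>\beta$ and $|X|\le4^p$, some memory of width $p$ recalls at least three quarters of $X$.*

**Proof:** The values of a uniformly random affine map are uniform and pairwise independent. For random $C_g$, the same therefore holds for the columns $c_g(x)$. Let $L_c$ count the $x\in X$ with $c_g(x)=c$. Then
$$\mathbb E\sum_c\big(L_c-|X|2^{-p}\big)^2\le|X|.$$
We can thus fix each $C_g$ so that all its loads satisfy
$$L_c\le|X|2^{-p}+\sqrt{|X|}\le2^{p+1}.$$

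Now choose the maps $R_r$ independently at random. Fix $x$, $g$, and $c\ne c_g(x)$. Every $x'$ with $c_g(x')=c$ differs from $x$. Hence, for each $r$, the membership in (R2) holds with probability at most $2^{p+1}/2^{p+d+3}=2^{-d-2}$. These $a$ events are independent.

In each group, only $2^\beta$ strings satisfy (R1). So $x$ fails to be recalled with probability at most
$$a\,2^\beta\,2^{-a(d+2)}=a4^{-a}\le\tfrac14 .$$
Averaging over $x$ proves the lemma. $\square$

Start with $X_0=\{0,1\}^n$. For $v=0,\dots,\lceil n/2\rceil$, apply lemma 1 to $X_v$ with width
$$p_v=\max\{\lceil n/2\rceil-v,\ \beta+1\},\tag{3}$$
and let $X_{v+1}$ consist of the elements of $X_v$ that are not recalled. By induction, $|X_v|\le2^n4^{-v}\le4^{p_v}$, and the final remainder is empty. Every address $x$ therefore has a unique *level* $v(x)$ such that $x\in X_{v(x)}$ and memory $v(x)$ recalls $x$.

For larger energies we use the following device of Lupanov (1973), which also appears as lemma 1 in Šíma (2014).

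**Lemma 2.** *Every map $f:\{0,1\}^{\kappa-1}\to\{0,1\}^\kappa$ equals $f_1\oplus f_2$ for two injective maps $f_1,f_2$.*

**Proof:** Treat the arguments $t$ one at a time. Choose $f_1(t)$ so that it differs from all earlier values of $f_1$, and so that $f_2(t)=f(t)\oplus f_1(t)$ differs from all earlier values of $f_2$. Fewer than $2^\kappa$ choices are excluded. $\square$

## 5 The Network Implementation

### 5.1 Banks, Registers, and Pulse Circuits

A *bank* for a finite set has one neuron per element. It *holds* an element when only that element's neuron is active, and it is *silent* when no neuron is active.

Suppose that each of $r\ge1$ banks is silent or holds an element, and let $S_1,\dots,S_r$ be sets of their elements. A *match gate* has threshold $r$ and receives weight 1 from the neurons of $S_1,\dots,S_r$. It fires exactly when, for every $i$, the $i$th bank holds an element of $S_i$.

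A *digit* is a string of at most $\lambda/10$ bits. A *register* holds a string of $O(\lambda)$ bits, cut into $O(1)$ digits with one bank per digit. It has $O(m^{1/10})$ neurons, of which $O(1)$ are active.

A *pulse circuit* is a layered threshold circuit with positive thresholds and with connections only between consecutive layers. Its energy is the largest number of active neurons in one layer, over all valid inputs. It is a *unit* circuit if its weights are 0 or 1. Unless stated otherwise, its input and output are registers.

In a pulse circuit, a silent layer produces a silent layer. Under fully parallel updates, an input presented for one instant therefore travels through the circuit as a wave and leaves no activity behind. We align parallel branches by inserting copies of their registers.

**Lemma 3.** *Unit pulse circuits perform the following operations.*

1. *Given banks holding bit strings, any prescribed selection of $p\ge1$ of their bits can be placed in one bank by a single layer of $2^p$ gates.*
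2. *Any affine map between registers can be computed with depth $O(1)$, energy $O(1)$, and size $O(m^{1/5})$.*
3. *If $\lambda\le n\le2\lambda$, any function $G$ on $\{0,1\}^n$ with $O(\lambda)$ values can be computed from a register into a bank with depth $3$, energy $O(1)$, and size $O(\sqrt{\lambda2^n})$.*

**Proof:**

1. The condition that the selected bits spell a given string is a conjunction of conditions on individual banks. It is tested by a match gate.
2. A digit-valued function of two digits is computed by forming a bank for the pair and then using one match gate per value. This takes $O(m^{1/5})$ gates. Each output digit of an affine map is the bitwise parity of $O(1)$ functions of single input digits, so $O(1)$ such operations suffice.
3. Split the argument as $(u,v)$, where $2^{|u|}=\Theta(\sqrt{\lambda2^n})$. The first layer forms banks for $u$ and $v$. For every $v$ and every value $z$, the second layer has a match gate for the sets $\{u:G(u,v)=z\}$ and $\{v\}$. Exactly one of these $O(\sqrt{\lambda2^n})$ gates fires. The third layer takes, for each $z$, their disjunction over $v$. $\square$

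Part 1 also lets us concatenate registers and change their division into digits.

### 5.2 Retrieval with Sublogarithmic Energy

**Lemma 4.** *Let $\lambda\le n\le2\lambda$ and $ad\le2\sqrt\lambda$. Every table $F:\{0,1\}^n\to\{0,1\}^{a^2d}$ is computed by a unit pulse circuit with depth $O(1)$, energy $O(a)$, and size $O(2^d\sqrt{\lambda2^n})$.*

**Proof:** The output fits in a register because $a^2d\le4\lambda$. Take the memories of section 4, and compute the level $v(x)$ by lemma 3(3). Each level has its own subcircuit. Match gates copy $x$ into the subcircuit of level $v(x)$ only, so all the other subcircuits stay silent.

The subcircuit for a memory of width $p$ has three stages.

1. By lemma 3(1) and 3(2), compute $a$ *row banks* holding the values $R_r(x)$. Likewise compute $a$ *guard banks* holding the first $p-\beta$ bits of the values $C_g(x)$.
2. For every group $g$ and every $c\in\{0,1\}^p$, test (R1) and (R2) by one match gate on the $g$th guard bank and the $a$ row banks. Since the memory recalls $x$, the gates of group $g$ form a bank holding $c_g(x)$.
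3. Collect the last $\beta$ bits of these $a$ banks in a register. By equation (2), its content differs from $F(x)$ by an affine function of $x$. Remove this difference by lemma 3(2), using a copy of $x$ carried alongside.

Give all subcircuits the same depth and output format, and take the neuronwise disjunction of their outputs. The resulting circuit computes $F$ with depth $O(1)$ and energy $O(a)$.

Level $v$ uses $O(a2^{p_v+d}+am^{1/5})$ neurons. By equation (3), the total size is
$$O\Big(\sqrt{\lambda2^n}+a2^d2^{n/2}+\lambda a\big(2^{\beta+d}+m^{1/5}\big)\Big).$$
This is $O(2^d\sqrt{\lambda2^n})$, since $a\le2\sqrt\lambda$, $\beta+d\le4\sqrt\lambda$, and $2^n\ge m$. $\square$

### 5.3 Retrieval with Larger Energy

**Lemma 5.** *Let $\lambda\le n\le2\lambda$ and $2\le\kappa\le\lambda/10$. Every table $F:\{0,1\}^n\to\{0,1\}^\lambda$ is computed by a pulse circuit with depth $O(1)$, energy $O(\lambda2^\kappa)$, and size $O(\sqrt{\lambda2^n/\kappa})$.*

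**Proof:** Pad the output and cut it into $g=\lceil\lambda/\kappa\rceil$ pieces $F_i$ of $\kappa$ bits. Split the address as $(u,v,t)$, where $|t|=\kappa-1$ and $2^{|u|}=\Theta(\sqrt{g2^n})$. Form a bank for each part, and identify $t$ with an integer in $[0,2^{\kappa-1})$. By lemma 2, write
$$F_i(u,v,\cdot)=f_{u,v,i,1}\oplus f_{u,v,i,2}$$
with both maps injective.

For every $v$, $i$, $b\in\{1,2\}$, and $z\in\{0,1\}^\kappa$, introduce two gates with thresholds $2^\kappa$ and $2^\kappa+1$. Both receive the following weights:

- $2^\kappa$ from the neuron for $v$;
- $-t$ from the neuron for each $t$;
- $f_{u,v,i,b}^{-1}(z)$ from the neuron for each $u$, or $-1$ if $z$ has no preimage.

Only the $4g2^\kappa$ gates belonging to the current $v$ can fire. In such a pair, the first gate's output minus the second's is 1 if $f_{u,v,i,b}(t)=z$, and 0 otherwise.

In the next layer, a gate $(i,b,z)$ with threshold 1 sums these differences over $v$. This produces $2g$ banks holding the values $f_{u,v,i,b}(t)$. Compute the $g$ bitwise parities as functions of two digits, and collect them in a register.

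The energy is $O(g2^\kappa)$. The size is $O(2^{|u|}+g2^{\kappa+|v|}+gm^{1/5})=O(\sqrt{g2^n})$. $\square$

### 5.4 Hiding the Retrieval Time

Reading the input in blocks is a classical speed-up technique (Hartmanis & Stearns, 1965). Here we must also answer after every individual bit, using only constant additional energy.

**Lemma 6.** *Let $2\le k\le\lambda$. Suppose that the table $(z,\gamma)\mapsto\delta(z,\gamma)$, for state names $z$ and words $\gamma\in\{0,1\}^k$, is computed by a pulse circuit of depth at most $2k-3$, size $S$, and energy $E$. Then $A$ is simulated with time overhead $2$, size $S+O(4^k\sqrt m)$, energy $E+O(1)$, and redundancy at most $4^k$. All added weights are $0$ or $1$, except for weights $-1$ leaving $\mathrm{in}$.*

**Proof:** After $i$ input bits we keep a state name $z_i$ and a pending word $h_i$ of length less than $2k$. Initially $z_0$ is the initial state and $h_0$ is empty. They evolve as follows.

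- If $|h_i|<2k-1$, put $z_{i+1}=z_i$ and $h_{i+1}=h_ix_{i+1}$.
- Otherwise, write $h_ix_{i+1}=\gamma\gamma'$ with $|\gamma|=|\gamma'|=k$. Put $z_{i+1}=\delta(z_i,\gamma)$ and $h_{i+1}=\gamma'$.

Thus $\delta(z_i,h_i)$ is always the current state of $A$. Split each name into halves, $z_i=(u_i,v_i)$. Pad the circuit to depth exactly $2k-3$, and call its input and output registers $I$ and $Y$.

We add banks $H,H',P,Q$, registers $Z,Z'$ with the same format as $Y$, and acceptance neurons $(v,b)$ for all second halves $v$ and bits $b$. They will satisfy two invariants.

*At time $2i$:* The banks $H,P,Q$ hold $h_i$, $(u_i,h_i)$, and $v_i$, respectively, and $\mathrm{out}$ is correct. If $|h_i|\ne2k-1$, then $Z$ holds $z_i$ and $Y$ is silent. Otherwise $Z$ is silent and $Y$ holds $z_{i+1}$. The components $H'$, $Z'$, and the acceptance neurons are silent.

*At time $2i+1$:* The bank $H'$ holds $h_ix_{i+1}$, and $Z'$ holds $z_{i+1}$. Neuron $(v,b)$ is active exactly when $v=v_i$, $b=x_{i+1}$, and $A$ accepts $x_1\dots x_{i+1}$. The components $H,P,Q,Z,Y$, and $\mathrm{out}$ are silent.

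Choose the initial state to satisfy the first invariant, with the circuit silent. The step from even to odd times uses these gates:

1. Neuron $hb$ of $H'$ fires when $H$ holds $h$ and the input bit is $b$.
2. Neuron $(v,b)$ fires when $Q$ holds $v$, the input bit is $b$, and $P$ holds a pair $(u,h)$ for which $\delta((u,v),hb)$ is accepting.
3. The register $Z'$ is the neuronwise disjunction of $Z$ and $Y$.
4. Match gates load the contents of $Z$ and $H$ into $I$, provided that $H$ holds a word of length $k$.

The gates in items 1 and 2 are match gates with one extra condition on the input. For $b=1$, add weight 1 from $\mathrm{in}$ and raise the threshold by 1. For $b=0$, add weight $-1$ from $\mathrm{in}$.

For the step from odd to even times, note that $h_{i+1}$ is a function of the content of $H'$. Hence $H,P,Q$ can be loaded by match gates on $H'$ and $Z'$. Further match gates copy $Z'$ into $Z$, provided that $H'$ holds a word whose length is not $2k-1$. Finally, $\mathrm{out}$ is the disjunction of the acceptance neurons.

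It remains to check the timing of $Y$. A retrieval starts at time $2i+1$ exactly when $|h_i|=k$. Its result $\delta(z_i,h_i)=z_{i+k}$ appears at time
$$2i+1+(2k-3)=2(i+k-1).$$
These are precisely the even times at which the pending word has length $2k-1$. Both invariants now follow by induction.

At most one wave is in the circuit at any time, and $O(1)$ neurons outside it are active. The bank $P$ has $O(4^k\sqrt m)$ neurons, and this bound also covers all other additions.

At time $2i$, a wave is present only if $|h_i|>k$. It is then in layer $2(|h_i|-k)-1$, and its input was $z_i$ together with the first $k$ bits of $h_i$. The whole configuration is therefore determined by $(z_i,h_i)$, which takes fewer than $4^km$ values. $\square$

### 5.5 The Complexity of the Network

We extend the block transition table arbitrarily to unused names. Its address length is $n=\lambda+k$.

First suppose that $e\le\lambda$. Put
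$$a=\min\{e,\lfloor\sqrt\lambda\rfloor\},\qquad d=\lceil\sqrt\lambda/a\rceil,$$
so that $\sqrt\lambda\le ad\le2\sqrt\lambda$. Pad the table entries to $a^2d^2$ bits and cut them into $d$ parts of $a^2d$ bits.

Retrieve these parts one after another by $d$ circuits from lemma 4. Carry the address and the bits found so far in one register, redividing it into $O(1)$ digits after each round. Drop the padding at the end. This gives a unit pulse circuit of energy $O(a)$, size $O(d2^d\sqrt{\lambda2^n})$, and depth at most $cd$. Here $c$ is an absolute integer constant, valid for all $n\in[\lambda,2\lambda]$.

Take $k=cd+2=O(\sqrt\lambda)$. Lemma 6 gives overhead 2, energy $O(e)$, redundancy $2^{O(d)}$, the stated weights, and size
$$O\big(d2^d\sqrt{\lambda2^{\lambda+k}}+4^k\sqrt m\big)=2^{O(d)}\sqrt{m\log m}.$$
Since $d=O(1+\sqrt{\log m}/e)$, this proves bound (1) for $e\le\lambda$.

Now suppose that $e>\lambda$. Apply lemma 5 with
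$$\kappa=\min\{\lfloor\log(4e/\lambda)\rfloor,\ \lfloor\lambda/10\rfloor\}=\Theta\big(\log(2+e/\log m)\big).$$
The circuit has energy $O(e)$ and constant depth, so a constant $k$ suffices in lemma 6. The network has constant redundancy and size $O(\sqrt{m\log m/\kappa})$. Theorem 1 follows. $\square$

## 6 The Lower Bounds

Šíma (2014) gave a lower bound of the form $e\ge s^{c/\tau}$ for small $\tau$. His argument uses automata whose states are the $2^{s-1}$ configurations of the network. It does not conflict with theorem 1, where $s$ is close to $\sqrt m$.

To obtain bounds in terms of $m$, we count computations by means of Chow's (1961) parameters. Smaller networks can be padded with passive neurons. We may therefore assume that all networks under consideration have the same $s$ neurons, with the same $\mathrm{in}$ and $\mathrm{out}$. In this section, put $D=s(s+1)$ and $E=e(e+1)$. We use the estimate
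$$\log\binom{x+y}{x}\le x\log\big(3(1+y/x)\big)\tag{4}$$
and its version with $x$ and $y$ exchanged.

**Lemma 7.** *Let $\mathcal X$ be a set of words of length $\ell\ge 1$ having at most $n_i$ distinct prefixes of length $i$. Networks of size $s$, energy at most $e$, and overhead at most $\tau$ induce at most $2^B$ different assignments of configurations to the words of $\mathcal X$, where*
$$B=O(\tau\ell s)+\tau\sum_{i=1}^{\ell}\log\binom{n_iE+D}{D}.\tag{5}$$

**Proof:** Fixing the overhead, the initial state, and the first $\tau\ell$ update sets costs $O(\tau\ell s)$ bits. Follow the computations on all prefixes simultaneously.

Consider one step in the processing of the $i$th bit, and suppose that the current states $\mathbf y_1,\dots,\mathbf y_n$, with $n\le n_i$, are known. For an updated neuron $j$, let $b_{rj}$ be its new output in the $r$th computation. Define
$$\chi_j=\sum_{r=1}^n b_{rj}\,(\mathbf y_r,1).$$

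The vector $\chi_j$ determines the outputs $b_{rj}$. To see this, suppose that another threshold gate has outputs $b'_{rj}$ and the same vector. Let $\xi_r$ be the first gate's weighted sum on $\mathbf y_r$ minus its threshold. Since $\xi_r+\frac12$ is a linear function of $(\mathbf y_r,1)$, we have
$$\sum_r(b_{rj}-b'_{rj})\big(\xi_r+\tfrac12\big)=0.$$
Every term with $b_{rj}\ne b'_{rj}$ is positive, so there is no such term.

Together the vectors $\chi_j$ have at most $D$ nonnegative integer entries, whose sum is at most $ne(e+1)$. The step therefore has at most $\binom{n_iE+D}{D}$ outcomes. Multiplying over all steps gives (5). $\square$

A network of small redundancy must often reach the same configuration on different words. The next proof finds many such coincidences, each of which reveals about $\log m$ bits of the transition table.

**Theorem 2.** *Let $2\le K\le m$. Suppose that every $m$-state automaton is simulated by a network of size at most $s$, energy at most $e$, overhead at most $\tau$, and redundancy at most $K$. Then*
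$$\tau e^2\,\log K\,\log\left(2+\frac{s^2\log K}{me^2}\right)=\Omega(\log m).\tag{6}$$

**Proof:** If $s>m^{3/4}$, the claim follows from $e^2\log(1+\sqrt m/e^2)\ge\log(1+\sqrt m)$. So assume that $s\le m^{3/4}$.

Put $J=2\lceil\log K\rceil+8$, and let $W=2^p$ be the largest power of two not exceeding $m/(J+3)$. Then
$$W=\Theta(m/J),\qquad J=O(\log m),\qquad W2^{J-1}>Km.\tag{7}$$

*The automata.* For permutations $\pi_1,\dots,\pi_J$ of $\{0,1\}^p$, define an automaton as follows. Its first $p$ input bits, forming a string $u$, lead to a state $(0,u)$. For $1\le t\le J$, state $(t-1,u)$ goes to $(t,u)$ on input 0, and to $(t,\pi_t(u))$ on input 1. From $(J,u)$, the only accepted continuation is $u$.

We need $W-1$ states for the proper prefixes, $(J+1)W$ states $(t,u)$, $W-1$ states for the suffix still expected, and a rejecting sink. The total is at most $m$. Fix a simulating network for each of these $(W!)^J$ automata.

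*Collisions.* Call the words of length $p+J$ *test words*. Two distinct test words *collide* if they lead to the same configuration. They then have the same accepted continuations, so they reach the same state in layer $J$.

Each letter acts as a permutation between layers. Colliding words must therefore differ somewhere in their last $J$ letters. Let $p+t$ be the last position where they differ. Tracing their common suffix backward shows that both pass through the same state $(t,u)$. One enters it from $(t-1,u)$, and the other from $(t-1,\pi_t^{-1}(u))$. We say that the pair *exposes* $(t,u)$.

Each state $(t,u)$ lies on exactly $2^J$ of the $W2^J$ test words. If at most $W/2$ states were exposed, at least $W2^{J-1}$ test words would avoid all exposed states. No two of these could collide, which contradicts (7) and the bound on redundancy.

We can thus choose $W/2$ exposed states and one exposing pair for each. Let $\mathcal X$ be the set of words in these pairs, and let $M_t$ count the chosen states in layer $t$. The *certificate* of the automaton consists of $\mathcal X$, the numbers $M_t$, and the configurations reached by the words of $\mathcal X$.

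*Few automata share a certificate.* A certificate identifies all colliding pairs in $\mathcal X$. Suppose that $\pi_1,\dots,\pi_{t-1}$ are also given. For a pair whose last difference is at position $p+t$, we can compute both states in layer $t-1$, and hence one value of $\pi_t^{-1}$.

At least $M_t$ distinct values are determined in this way, leaving at most $(W-M_t)!$ choices for $\pi_t$. Since $\sum_tM_t=W/2$, the number of automata with a given certificate is at most
$$\prod_{t=1}^J(W-M_t)!\le(W!)^J\,(2/W)^{W/2}.$$
Consequently there are at least $(W/2)^{W/2}$ certificates.

*There are few certificates.* As $|\mathcal X|\le W$, there are at most $(3\cdot2^J)^W$ choices of $\mathcal X$. There are at most $W^J$ choices of the numbers $M_t$.

For each $\mathcal X$, apply lemma 7 with $\ell=p+J$ and $n_i=\min\{2^i,W\}$. Put $\Lambda=\log(2+D/(WE))$. By (4), the term with $i=p-r$ in the sum (5) is $O(2^{-r}WE(\Lambda+r))$, and each of the last $J$ terms is $O(WE\Lambda)$. Also $\ell s=O(W)$. The logarithm of the number of certificates is therefore $O(\tau JWE\Lambda)$.

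Comparing the two counts gives $\log(W/2)=O(\tau JE\Lambda)$. Together with (7) and $J=\Theta(\log K)$, this proves (6). $\square$

The next bound places no restriction on redundancy.

**Theorem 3.** *If every $m$-state automaton is simulated with size at most $s$, energy at most $e$, and overhead at most $\tau$, then*
$$s=\Omega\left(\frac{\sqrt{m\log m}}{\sqrt\tau\,\log(2e\tau)}\right).$$
*If the weights belong to $\{-1,0,1\}$ and $\tau=O(1)$, then $s=\Omega(\sqrt{m\log m})$ at every energy.*

**Proof:** We use a standard automaton for finite languages (cf. Champarnaud & Pin, 1989). Put $M=m\log m$, $p=\lfloor\log m\rfloor-2$, $r=\lfloor\log\log m\rfloor-1$, and $\ell=p+r$. Then $M/32\le2^\ell\le M$.

Every subset of $\{0,1\}^\ell$ is accepted with at most $m$ states. Fewer than $m/4$ states record the prefixes of length less than $p$. From then on, the automaton records the set of accepted continuations. This takes at most $\sum_{i=0}^r2^{2^i}\le2\sqrt m$ states and a sink.

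The configurations reached by the words of length $\ell$ determine the accepted subset. Lemma 7 with $n_i=2^i$ therefore gives $2^\ell\le B$.

Put $\Lambda=\log(2+ME/D)$. By (4), the terms of the sum in (5) with $2^iE\le D$ add up to $O(D)$. There are $O(\Lambda)$ other terms, each of order at most $D\Lambda$. Moreover, $\ell s=O(D\Lambda^2)$: this is clear for $s\ge\ell$, and otherwise $\Lambda=\Omega(\ell)$. Hence $x=M/s^2$ satisfies
$$x=O\big(\tau\log^2(2+xe^2)\big).$$
It follows that $x=O(\tau\log^2(2e\tau))$, which is the first claim.

For weights in $\{-1,0,1\}$, the thresholds may be taken in $[-s,s+1]$. A network and the relevant part of its schedule are then described by $O(s^2+\tau\ell s)$ bits. This number must be at least $2^\ell$, which gives the second claim. $\square$

**Corollary 1.** *Consider simulations of all $m$-state automata with constant time overhead.*

1. *Let $1\le e\le\sqrt{\log m}$, and allow energy $c_0e$ for a sufficiently large constant $c_0$. The least $K\ge2$ for which size $K\sqrt{m\log m}$ and redundancy $K$ suffice is $2^{\Theta(\sqrt{\log m}/e)}$.*
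2. *With size $O(\sqrt{m\log m})$ and constant redundancy, energy $\Theta(\sqrt{\log m})$ is necessary and sufficient.*
3. *With constant energy and constant redundancy, the size must be $m^{1/2+\Omega(1)}$.*

**Proof:** The upper bounds follow from theorem 1. Put $y=(\log m)/e^2$.

1. We may assume that $K\le m$. Theorem 2 gives $y=O(\log K\,(\log K+\log y))$. Since $y\ge1$ and $\log y=O(\sqrt y)$, we obtain $\log K=\Omega(\sqrt y)$.
2. Theorem 2 gives $y=O(\log(2+y))$, so $y=O(1)$.
3. Theorem 2 gives $\log(2+s^2/m)=\Omega(\log m)$. $\square$

Part 3 explains the role of the pending word in section 5.4. At constant energy and overhead, size $m^{1/2+o(1)}$ cannot be reached with a bounded number of configurations per state. By theorem 3, our size at energy $O(\sqrt{\log m})$ is optimal for weights in $\{-1,0,1\}$. It is also within a factor $O(\log\log m)$ of optimal for arbitrary weights and redundancy.

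## 7 Conclusions

Every finite automaton can be simulated at two steps per input bit by $m^{1/2+o(1)}$ neurons with weights in $\{-1,0,1\}$, only a constant number of which fire at once. Raising the energy to $O(\sqrt{\log m})$ gives the optimal size for these weights. With integer weights and energy $m^\varepsilon$, the size is $O(\sqrt m)$, and two steps replace the polynomial overhead of Šíma's construction.

Two gaps remain. The factor $2^{\Theta(\sqrt{\log m}/e)}$ has been proved necessary for size and redundancy together, but not for size alone. In particular, we do not know whether a much larger redundancy permits size $\sqrt m\,(\log m)^{O(1)}$ at constant energy and overhead. Also, at size $O(\sqrt m)$ and constant overhead, theorem 3 requires energy $2^{\Omega(\sqrt{\log m})}$, while theorem 1 uses $m^\varepsilon$.
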